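# How much communication does scale-free weak synchronization of heterogeneous multi-agent systems require?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks of continuous-time linear agents drawn from a finite list of stabilizable and detectable models. We look for linear time-invariant protocols, one for each model, that achieve weak synchronization on every weighted directed graph without exponentially growing internal modes. We give necessary and sufficient conditions for their existence, and determine to within one the least number $q^*$ of scalar signals they must exchange in addition to the relative outputs.

Let $d$ be the largest algebraic multiplicity of a mode that the agents have to share, and let $\rho$ be the least rank of an agent in the open right half plane or at infinity. Then $q^*$ equals $\max(0,d-\rho)$ or exceeds it by one. The first value is exact for right-invertible agents and for identical agents, which settles for these classes when no extra communication is needed. In general both values occur, and no finite system of polynomial conditions with rational coefficients distinguishes them: for an explicit family of three models, the threshold is the transcendental number $\Gamma(1/4)^4/(4\pi^2)$.

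## 1 Introduction

Output synchronization of heterogeneous multi-agent systems (MAS) rests on the fact that the controlled agents must share an internal model [4, 16]. Designs for non-introspective agents, which have no measurement of their own state, were obtained using some prior information on the network [5, 6]. Such information is often unavailable, and a protocol that works for small networks can fail for large ones [13].

Scale-free protocols use no such information. Stoorvogel, Saberi and Liu [12] also removed the assumption of connectivity. They introduced *weak synchronization*, which asks that the relative measurements vanish asymptotically. They proved that a linear protocol achieves it on all graphs exactly when it achieves output synchronization on all graphs with a directed spanning tree. Their theorem does not say when such a protocol exists, and they identify design for heterogeneous agents as the main remaining task. The closest available designs are the following.

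- For heterogeneous agents that are introspective and right-invertible, the protocols of [9] exchange the entire state of a common target model. For identical agents, the exchange of protocol states goes back to [11].
- For heterogeneous agents without extra communication, there are designs for passive agents on strongly connected graphs; see [12, Remark 1].
- For identical agents without extra communication, [8] treats neutrally stable, minimum-phase agents of relative degree one. These conditions are close to necessary for single-input single-output agents.

In this paper we study the design problem with a prescribed number $q\ge0$ of extra scalar channels. The agents may be multivariable, non-minimum-phase, non-introspective and not right-invertible. Besides two internal model conditions, the problem is governed by the inequality
$$q+\rho\ \ge\ d .$$
A shared mode of multiplicity $d$ needs $d$ channels, and the physical outputs can supply $\rho$ of them. The inequality is always necessary, and its strict form is always sufficient. Equality suffices for right-invertible agents and for identical agents. For other families, we show that the case of equality admits no algebraic test with rational coefficients.

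Our tools include root locus asymptotics, stable factorizations [15] and squaring down [10]. The scalar loops in Lemma 5 are the passive loops familiar from [14]. The use of a covering map to obtain a transcendental threshold is due to Blondel and Gevers [1], who applied it to simultaneous stabilization.

## 2 Communication network and graph

A network of $N$ agents is described by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. The Laplacian $L=[\ell_{ij}]$ has entries $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\neq j$. We impose no connectivity and no bound on $N$ or on the weights.

The zero eigenvalue of $L$ is semisimple, and all other eigenvalues have positive real part. Hence the restriction of $L$ to $\operatorname{im}L$ has its spectrum in the open right half plane.

Two small graphs will be used repeatedly. A single edge of weight $\kappa$ gives the eigenvalue $\kappa$. A directed triangle with weights $\kappa$ gives two eigenvalues of modulus $\sqrt3\,\kappa$ and arguments $\pm\pi/6$.

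## 3 Weak synchronization with a prescribed number of channels

We are given a finite list of models
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad y_{i,m}=C_{i,m}x_i, \tag{1}$$
with $x_i\in\mathbb R^{n_i}$ and $y_i\in\mathbb R^p$. The local measurement $y_{i,m}$ is zero for a non-introspective model. A network assigns one of these models to each node, with repetitions allowed. We use the same index for an agent and for its model.

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable, and each $(\operatorname{col}(C_i,C_{i,m}),A_i)$ is detectable.

Agent $i$ receives
$$\zeta_i=\sum_j\ell_{ij}y_j,\qquad \hat\zeta_i=\sum_j\ell_{ij}\eta_j ,$$
where $\eta_j\in\mathbb R^q$ is produced by the protocol of agent $j$. With $m_i=\operatorname{col}(\zeta_i,\hat\zeta_i,y_{i,m})$, the protocols are
$$\dot\xi_i=A_{c,i}\xi_i+B_{c,i}m_i,\qquad u_i=C_{c,i}\xi_i+D_{c,i}m_i,\qquad \eta_i=N_i\xi_i, \tag{2}$$
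of any finite order. This is the class of [9], and $D_{c,i}=0$ gives the class of [12]. For $q=0$ the protocols are called non-collaborative.

Agents with the same model use the same protocol. The design may use the list of models, but nothing about the network.

To exclude designs that merely drive all outputs to zero, one may prescribe a space $\mathcal Y_0$ of desired trajectories. It consists of the outputs of an autonomous linear system with imaginary eigenvalues, and it may be $\{0\}$.

**Definition 1.** The protocols (2) *solve the scale-free weak synchronization problem* if every network has the following properties.

- (a) $\zeta_i(t)\to0$ for all $i$ and all initial conditions.
- (b) The closed-loop system has no eigenvalue in the open right half plane.
- (c) For each $b\in\mathcal Y_0$ there is a solution with $y_1=\dots=y_N=b$.

We denote by $q^*$ the least $q$ for which such protocols exist, with $q^*=\infty$ if there is none.

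Let $\mathcal X_i$ be the part of the unobservable subspace of $(C_{i,m},A_i)$ that belongs to eigenvalues in the closed right half plane. Local feedback cannot remove the outputs
$$\mathcal Y_i=\{C_ie^{A_it}x:\ x\in\mathcal X_i\}.$$
The space $\mathcal Y=\mathcal Y_0+\sum_i\mathcal Y_i$ is finite-dimensional and closed under differentiation. Hence $\mathcal Y=\{Re^{St}w\}$ for an observable pair $(R,S)$. If $\mathcal Y=\{0\}$, each agent can be stabilized locally, so we assume $\mathcal Y\ne\{0\}$. Define
$$d=\text{the largest algebraic multiplicity of an eigenvalue of }S,$$
$$\rho=\min_i\,\min\left\{\operatorname{rank}C_iB_i,\ \min_{\operatorname{Re}s>0}\operatorname{rank}\begin{pmatrix}sI-A_i&-B_i\\ C_i&0\end{pmatrix}-n_i\right\}.$$

Let $G_i=C_i(sI-A_i)^{-1}B_i$, let $\mathcal V_i$ be its column space over $\mathbb R(s)$, and put $r_i=\dim\mathcal V_i\ge\rho$. The model is right-invertible if $r_i=p$. We need two internal model conditions.

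- **(C1)** All eigenvalues of $S$ lie on the imaginary axis.
- **(C2)** For each model $i$ and each polynomial row vector $\gamma$ with $\gamma G_i=0$, the row $\gamma R(sI-S)^{-1}$ is polynomial.

Condition (C2) says that the trajectories in $\mathcal Y$ obey the differential relations that constrain the forced outputs of each model. It holds automatically for right-invertible models.

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal Y\neq\{0\}$. Then $q^*<\infty$ if and only if (C1) and (C2) hold. In that case:*

1. *$\max(0,d-\rho)\le q^*\le\max(0,d-\rho+1)$.*
2. *If all models with $r_i=\rho$ have the same space $\mathcal V_i$, then $q^*=\max(0,d-\rho)$. This applies when all models are right-invertible, when there is only one model, and when $\rho=0$.*
3. *Among protocols with $D_{c,i}=0$, the least number of channels is exactly $d$.*

*The protocols constructed for the upper bounds make $\zeta_i$ and $\hat\zeta_i$ decay exponentially. If no model has an invariant zero on the imaginary axis, they keep all states $O(\|e^{St}\|)$. In that case the states are bounded whenever the trajectories in $\mathcal Y$ are.*

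**Corollary 1.** *Under the hypotheses of Theorem 1, right-invertible models admit a non-collaborative solution if and only if (C1) holds and $d\le\rho$.*

**Remark 1.** The necessity proof uses only networks with at most three agents. So if $q$ channels suffice for these networks, then after a redesign $q+1$ channels suffice for all networks. In case 2, $q$ channels suffice.

We prove the theorem in the next two sections. Fix $F_i$ such that $A_i+B_iF_i$ is Hurwitz, and put
$$\bar G_i(s)=(s+1)C_i(sI-A_i-B_iF_i)^{-1}B_i .$$
This matrix has column space $\mathcal V_i$. The number $\rho$ is the least rank of any $\bar G_i(s)$ with $\operatorname{Re}s>0$ or $s=\infty$.

## 4 Necessary conditions

Suppose that the protocols (2) solve the problem. Write an agent together with its protocol as
$$\dot x_{e,i}=\tilde A_ix_{e,i}+\tilde B_i\sum_j\ell_{ij}z_j,\qquad y_i=\tilde C_ix_{e,i},\qquad z_i=\operatorname{col}(y_i,\eta_i)=\tilde H_ix_{e,i}.$$
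Fix one model, drop its index, and define
$$\mathbf A(\lambda)=\tilde A+\lambda\tilde B\tilde H,\qquad \chi(s,\lambda)=\det(sI-\mathbf A(\lambda)).$$

The kernel of the observability matrix of $(\tilde C,\mathbf A(\lambda))$ over $\mathbb R[\lambda]$ is $\mathbf A$-invariant. It is a direct summand, because the quotient is torsion-free. Passing to this quotient gives polynomial matrices $\Theta,A_o,C_o$ with
$$\Theta\mathbf A=A_o\Theta,\qquad \tilde C=C_o\Theta .$$
Here $\Theta(\lambda)$ has full row rank for every $\lambda$, and $(C_o(\lambda),A_o(\lambda))$ is observable for all but finitely many $\lambda$. The polynomial $f(s,\lambda)=\det(sI-A_o(\lambda))$ divides $\chi$.

Consider a network of copies of the fixed model, and let $Lv=\lambda v$ with $\lambda\ne0$ and $v\neq0$. Then $v\otimes e^{\mathbf A(\lambda)t}x$ is a complex solution, with $\zeta=\lambda v\otimes\tilde Ce^{\mathbf A(\lambda)t}x$. The two graphs of Section 2 therefore give the following on the rays $\arg\lambda\in\{0,\pm\pi/6\}$.

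- By (a), $A_o(\lambda)$ is Hurwitz, with finitely many exceptions.
- By (b), $\chi(\cdot,\lambda)$ has no zero in the open right half plane.

**Lemma 1.** *The polynomial $\det(sI-S)$ divides $f(s,0)$, and (C1) and (C2) hold.*

*Proof.* For each model $k$, let $\hat S_k,\hat R_k,\hat Z_k$ be the restrictions of $\tilde A_k,\tilde C_k,\tilde H_k$ to the spectral subspace of $\tilde A_k$ for the closed right half plane. Put $\hat S=\operatorname{diag}(\hat S_k)$, and let $\hat R$ and $\hat Z$ be the corresponding block rows.

Every element of $\mathcal Y$ is an output of $(\hat R,\hat S)$. For $\mathcal Y_0$ this follows from (c). For $\mathcal Y_k$, start an isolated agent with $x_k\in\mathcal X_k$ and $\xi_k=0$. Then $y_{k,m}$, $\xi_k$ and $u_k$ remain zero.

Take $\kappa>0$ with $A_o(\kappa)$ Hurwitz, and let $\Pi_\kappa$ be the unique solution of
$$\Pi_\kappa\hat S=A_o(\kappa)\Pi_\kappa-\kappa\Theta(\kappa)\tilde B\hat Z .$$
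Its $k$th block describes the steady state of the fixed model when it follows an agent of model $k$ along an edge of weight $\kappa$. Property (a) thus gives $C_o(\kappa)\Pi_\kappa=\hat R$.

The subspace $\{(w,\Pi_\kappa w)\}$ is invariant under
$$\begin{pmatrix}\hat S&0\\-\kappa\Theta(\kappa)\tilde B\hat Z&A_o(\kappa)\end{pmatrix},$$
and the restriction has characteristic polynomial $\det(sI-\hat S)$. By compactness of the Grassmannian, these subspaces converge to a subspace $\mathcal G$ along some sequence $\kappa\to0$. The limit is invariant under $\operatorname{diag}(\hat S,A_o(0))$, with the same characteristic polynomial, and $\hat Rw=C_o(0)x$ for $(w,x)\in\mathcal G$.

The subspace $\mathcal G_0=\{w:(w,0)\in\mathcal G\}$ is $\hat S$-invariant and lies in $\ker\hat R$, so it is unobservable. Hence the characteristic polynomial of $\hat S$ modulo $\mathcal G_0$ is a multiple of $\det(sI-S)$. It is also the characteristic polynomial of $A_o(0)$ on the projection of $\mathcal G$ to the second factor. This proves the divisibility. Since $A_o(0)$ is a limit of Hurwitz matrices, (C1) follows.

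For (C2), let the fixed model follow an agent whose output $b$ is generated by $(\hat R_k,\hat S_k)$. In Laplace transforms,
$$y=C(sI-A-BF)^{-1}x(0)+\tfrac1{s+1}\bar G\,(u-Fx).$$
If $\gamma G=0$, then $\gamma y$ has no pole in the closed right half plane. By (a), neither has $y-b$. All poles of $b$ lie in that half plane, so $\gamma b$ is polynomial. By linearity this holds for all $b\in\mathcal Y$. ∎

**Lemma 2.** *We have $q+\rho\ge d$. If $D_{c,i}=0$ for some model, then $q\ge d$.*

*Proof.* Let $s_0$ be an eigenvalue of $S$ of multiplicity $d$, and let $s_l(\lambda)$ be the roots of $f(\cdot,\lambda)$. The polynomial
$$g(\lambda)=f(s_0,\lambda)=\prod_l\,(s_0-s_l(\lambda))$$
is nonzero, because $A_o(\lambda)$ is Hurwitz for some $\lambda$. Both at $\lambda=0$ and at $\lambda=\infty$, each root therefore has a Puiseux expansion with leading term
$$s_l(\lambda)-s_0\sim c\lambda^\alpha,\qquad c\ne0,\quad\alpha\in\mathbb Q .$$

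We claim that $0<\alpha<1$ cannot occur in either expansion. Suppose that $\alpha=a/n$ in lowest terms lies in this interval. By analytic continuation, all $n$ values of $c\lambda^{a/n}$ are leading terms of roots. Since $\operatorname{Re}s_0=0$, they have nonpositive real parts on the three rays. They sum to zero, so they are all purely imaginary. This forces $\alpha=1/2$ and $c^2\lambda<0$ on all three rays, which is impossible.

By Lemma 1, at least $d$ roots tend to $s_0$ as $\lambda\to0$. Each of them has $\alpha\ge1$. Hence $\lambda^d$ divides $g$, and $\deg g\ge d$.

At infinity every exponent is at most $1$, because the roots are eigenvalues of $\mathbf A(\lambda)$. So each exponent equals $1$ or is nonpositive. The exponents sum to $\deg g$, and therefore at least $d$ of them equal $1$.

It follows that $\tilde B\tilde H=\lim\mathbf A(\lambda)/\lambda$ has at least $d$ nonzero eigenvalues, counted with multiplicity. Thus $\operatorname{rank}\tilde H\tilde B\ge d$. The first $p$ rows of $\tilde H\tilde B$ equal $CB$ times a submatrix of $D_c$. Consequently
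$$d\le q+\operatorname{rank}CB, \tag{3}$$
and $d\le q$ if $D_c=0$.

Next let $e$ be the degree of $\chi$ in $\lambda$, so that $e\ge\deg g\ge d$. The leading coefficient is the locally uniform limit of $\kappa^{-e}\chi(s,\kappa)$ as $\kappa\to+\infty$. By Hurwitz's theorem it has no zero with $\operatorname{Re}s>0$.

For such $s$ the matrix $sI-\tilde A$ is invertible by (b), and
$$\chi(s,\lambda)=\det(sI-\tilde A)\,\det\!\big(I-\lambda\tilde H(sI-\tilde A)^{-1}\tilde B\big).$$
Hence $\tilde H(sI-\tilde A)^{-1}\tilde B$ has rank at least $e$. Each vector in its range has the form $\operatorname{col}(Cx,\eta)$ with $(sI-A)x\in\operatorname{im}B$, so that $Cx\in\operatorname{im}\bar G(s)$. We conclude that $d\le q+\operatorname{rank}\bar G(s)$. The model was arbitrary, and the lemma follows. ∎

## 5 Protocol design

Throughout this section we assume (C1) and (C2). We squeeze all agents through one common filter with $d$ outputs, make the filtered agents identical, and then close $d$ passive loops.

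Let $\mathcal S$ be the ring of real, proper, stable rational functions, and let $\Omega=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. We use the following facts from [15].

- The ring $\mathcal S$ is Euclidean, so matrices over it have Smith forms.
- One nonzero element divides another exactly when its zeros in $\Omega$, counted with multiplicity, are zeros of the other.
- A matrix over $\mathcal S$ with full row rank throughout $\Omega$ has a right inverse over $\mathcal S$.

Put $E_i=\operatorname{diag}(\bar G_i,I_q)$ and $\bar R=\operatorname{col}(R,0)$, both with $p+q$ rows.

**Lemma 3.** *For each model there are real proper matrices $\Delta_i$ and $P_i^0$ with the following properties.*

1. *$\Delta_i$ has no pole in the open right half plane. It is stable if the model has no imaginary invariant zero.*
2. *$T_i=E_i\Delta_i$ is stable, has $r_i+q$ columns, and has the same column space as $E_i$. Its rank is at least $\rho+q$ throughout $\Omega$.*
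3. *The poles of $P_i^0$ are poles of $(sI-S)^{-1}$, of no higher order, and $T_iP_i^0-\bar R(sI-S)^{-1}$ is stable.*

*Proof.* Take a Smith form
$$E_i=U\begin{pmatrix}\operatorname{diag}(t_l\delta_l)&0\\0&0\end{pmatrix}V .$$
Here $\delta_l$ is a polynomial whose roots are the imaginary zeros of the $l$th invariant factor, with multiplicity, divided by the power of $s+1$ of the same degree. Thus $t_l\in\mathcal S$ has no imaginary zero. Put
$$\Delta_i=V^{-1}\begin{pmatrix}\operatorname{diag}(1/\delta_l)\\0\end{pmatrix},\qquad T_i=U\begin{pmatrix}\operatorname{diag}(t_l)\\0\end{pmatrix}.$$
The rank of $T_i$ is $r_i+q$ on the imaginary axis and equals that of $E_i$ elsewhere in $\Omega$. This gives 1 and 2.

Write $U^{-1}\bar R(sI-S)^{-1}=\operatorname{col}(\Psi_1,\Psi_2)$, where $\Psi_1$ has $r_i+q$ rows. The last $p-r_i$ rows of $U^{-1}$ annihilate $E_i$. After clearing stable denominators they have the form $(\gamma\ \ 0)$ with $\gamma G_i=0$. Hence $\Psi_2$ is stable by (C2).

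Let $P_i^0$ be the sum of the principal parts of $\operatorname{diag}(1/t_l)\Psi_1$ at the eigenvalues of $S$. Then $\operatorname{diag}(t_l)P_i^0-\Psi_1$ has no pole in $\Omega$, which gives 3. ∎

We call $W\in\mathcal S^{d\times(p+q)}$ *admissible* if it satisfies both of the following conditions.

- **(W1)** $\operatorname{rank}W(s)T_i(s)=d$ for all models and all $s\in\Omega$.
- **(W2)** $W(s)\bar Rv\ne0$ whenever $Sv=sv$ and $v\ne0$.

**Lemma 4.** *Suppose that $q+\rho\ge d$, and that all models with $r_i+q=d$ have the same space $\mathcal V_i$. Then an admissible $W$ exists.*

*Proof.* Call a model *tight* if $r_i+q=d$. For a tight model, $T_i$ has full column rank throughout $\Omega$. Choose a unimodular $U$ with $UT_k=\operatorname{col}(I_d,0)$ for one tight model $k$, or take $U=I$ if there is none.

The tight models have a common column space. For each of them, $UT_i$ therefore consists of a unimodular block above a zero block. So (W1) holds for all tight models whenever
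$$W=\begin{pmatrix}I_d&X(s)\end{pmatrix}U,\qquad X(s)=X_0+\frac{X_1}{s+1}.$$
If $p+q=d$, all models are tight, and $W=U$ satisfies (W2) because $(\bar R,S)$ is observable. Otherwise we show that almost all real $(X_0,X_1)$ work.

Let $E$ be a real or complex $(p+q)\times k$ matrix of rank $k$. The $d\times(p+q)$ matrices $M$ for which $ME$ has rank below $\min(d,k)$ form an algebraic set of codimension $|k-d|+1$ over the same field. This set is invariant under left multiplication by invertible matrices. Hence the matrices $X$ for which $(I\ \ X)E$ loses rank have codimension at least $|k-d|+1$.

For a model that is not tight, $T_i(s)$ has rank at least $d+1$ outside a finite set. Consider points $s$ outside that set.

- If $s$ is not real, the map $(X_0,X_1)\mapsto X(s)$ is onto the complex matrices. Failure of (W1) at $s$ has real codimension at least $4$, while $s$ ranges over two real dimensions.
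- If $s$ is real, failure has codimension at least $2$, while $s$ ranges over one dimension.

All these sets are semialgebraic, so their union over $s$ has positive codimension.

Finitely many conditions remain: (W1) at the exceptional points and at infinity, and (W2) at the eigenvalues of $S$. In the first case $k\ge d$. In the second, $k=\dim\ker(sI-S)\le d$, and $\bar R$ is injective on this kernel. Each of these conditions fails only on a set of positive codimension. ∎

Fix an admissible $W=D_w+C_w(sI-A_w)^{-1}B_w$ with $A_w$ Hurwitz. Solve $\Sigma S-A_w\Sigma=B_w\bar R$ and put $R_1=D_w\bar R+C_w\Sigma$. Then
$$W\bar R(sI-S)^{-1}=R_1(sI-S)^{-1}-C_w(sI-A_w)^{-1}\Sigma. \tag{4}$$
If $Sv=sv$, then $R_1v=W(s)\bar Rv$. So $(R_1,S)$ is observable by (W2).

Choose $J$ with $S-JR_1$ Hurwitz, and put $D=I-R_1(sI-S+JR_1)^{-1}J$. Then
$$D^{-1}=I+R_1(sI-S)^{-1}J,\qquad DR_1(sI-S)^{-1}=R_1(sI-S+JR_1)^{-1}. \tag{5}$$

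**Lemma 5.** *There is $Y\in\mathcal S^{d\times d}$ such that*
$$\det\Big(D(s)+\frac{\lambda}{s+1}Y(s)\Big)\ne0\qquad\text{for all } s\in\Omega \text{ and } \operatorname{Re}\lambda>0 .$$

*Proof.* Take a Smith form $D=U\operatorname{diag}(\phi_1,\dots,\phi_d)V$, ordered so that $\phi_{l+1}$ divides $\phi_l$. Since $\det D=\det(sI-S)/\det(sI-S+JR_1)$, the zeros of $\phi_1\cdots\phi_d$ in $\Omega$ are the eigenvalues of $S$, with their multiplicities.

For $l=1,\dots,d$, let $\psi_l$ be the monic polynomial whose roots, all simple, are the eigenvalues of multiplicity at least $l$. Then $\psi_1\cdots\psi_d=\det(sI-S)$. Moreover,
$$\psi_l(s)+\lambda\psi_l'(s)\ne0\qquad(\operatorname{Re}s\ge0,\ \operatorname{Re}\lambda>0). \tag{6}$$
At a root of $\psi_l$ this holds because the root is simple. Elsewhere it holds because (C1) gives $\operatorname{Re}(\psi_l'/\psi_l)\ge0$, while $\operatorname{Re}(1/\lambda)>0$.

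Define $c_k\in\mathcal S$ by
$$\sum_{k=0}^dc_k\mu^k=\upsilon\prod_{l=1}^d\frac{\psi_l+\mu(s+1)\psi_l'}{(s+1)^{\deg\psi_l}},$$
where the unit $\upsilon$ is chosen so that $c_0=\phi_1\cdots\phi_d$.

Consider an eigenvalue of multiplicity $m$. There $c_k$ vanishes to order at least $\max(0,m-k)$. The product $\phi_{k+1}\cdots\phi_d$ vanishes to order at most $\max(0,m-k)$, because if it vanishes at all, so does each of $\phi_1,\dots,\phi_k$. Therefore
$$b_k=c_k/(\phi_{k+1}\cdots\phi_d)\in\mathcal S,\qquad k=1,\dots,d.$$

Let $Y_0$ have first row $(b_1,\dots,b_d)$, entries $-1$ on the subdiagonal, and zeros elsewhere. Expansion along the first row gives
$$\det\big(\operatorname{diag}(\phi_l)+\mu Y_0\big)=\phi_1\cdots\phi_d+\sum_{k=1}^d\mu^kb_k\,\phi_{k+1}\cdots\phi_d=\sum_{k=0}^dc_k\mu^k .$$
Take $Y=UY_0V$ and $\mu=\lambda/(s+1)$. The claim follows from (6) at finite $s$, and from $D(\infty)=I$ at infinity. ∎

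We can now give the protocol. Let $Q_i$ be a stable right inverse of $WT_i$, and put
$$P_i=P_i^0J+Q_i\big(D^{-1}-WT_iP_i^0J\big),\qquad Z_i=T_iP_i .$$
The bracket is stable by Lemma 3, (4) and (5). Hence
$$WZ_i=D^{-1},\qquad Z_i-\bar R(sI-S)^{-1}J\ \text{ is stable.} \tag{7}$$

Choose $K_i$ so that $A_i-K_iC_{i,m}$ is Hurwitz modulo the unobservable subspace of $(C_{i,m},A_i)$. The protocol is
$$\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+K_i(y_{i,m}-C_{i,m}\hat x_i),& u_i&=F_i\hat x_i+v_{i,1},\\
\dot\eta_i&=-\eta_i+v_{i,2},& \operatorname{col}(v_{i,1},v_{i,2})&=\Delta_iP_i\,\nu_i,\\
\nu_i&=-YW\operatorname{col}(\zeta_i,\hat\zeta_i),
\end{aligned} \tag{8}$$
where $\Delta_iP_i$ and $YW$ are each realized minimally. It has the form (2).

**Lemma 6.** *If $W$ is admissible, the protocols (8) solve the problem and have the decay and growth properties stated in Theorem 1.*

*Proof.* We first describe the free responses of one agent. The error $e_i=x_i-\hat x_i$ is autonomous, and its non-decaying part lies in $\mathcal X_i$. So $C_{i,m}e_i$ decays exponentially, and $C_ie_i$ is an element of $\mathcal Y_i$ plus a decaying term.

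Apart from the decaying input $K_iC_{i,m}e_i$, the system from $\nu_i$ to $\operatorname{col}(C_i\hat x_i,\eta_i)$ is a controllable system followed by an asymptotically stable one. It is therefore stabilizable. Its transfer matrix is $Z_i/(s+1)$. By (7), its impulse response is $\bar Re^{St}(I+S)^{-1}J$ plus a decaying term.

Every state of a stabilizable system is the sum of a reachable state and a state whose free motion decays. Also, $(S,J)$ is controllable, by (C1) and the choice of $J$. Hence, up to decaying terms, the free responses of $z_i$ are exactly the functions $\bar Re^{St}w$.

Removing the stable component of the initial state removes the decaying term. If all agents produce the same $\bar Re^{St}w$, the coupling signals vanish. This proves (c).

Now take any solution of any network, and pass to Laplace transforms. Write $a\equiv b$ when $a-b$ is strictly proper and stable. With $\sigma_i=W\sum_j\ell_{ij}z_j$, there are constant vectors $w_i$ such that
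$$z_i\equiv\tfrac1{s+1}Z_i\nu_i+\bar R(sI-S)^{-1}w_i,\qquad \nu_i\equiv-Y\sigma_i . \tag{9}$$
By (4), (5) and (7) we have $DWz_i\equiv-\frac1{s+1}Y\sigma_i$. Consequently
$$\Big(I\otimes D+\tfrac1{s+1}L\otimes Y\Big)\sigma\equiv0 .$$

The vector $\sigma$ takes values in $\operatorname{im}L\otimes\mathbb C^d$. On this invariant subspace, the determinant of the matrix above is the product of $\det(D+\lambda Y/(s+1))$ over the nonzero eigenvalues $\lambda$ of $L$. By Lemma 5 it has no zero in $\Omega$. Hence $\sigma\equiv0$, and so $\nu_i\equiv0$.

Since $\nu_i$ decays exponentially, (7) and (9) give $z_i\equiv\bar R(sI-S)^{-1}\bar w_i$ for some constants $\bar w_i$. By (4),
$$0\equiv\sigma_i\equiv R_1(sI-S)^{-1}\sum_j\ell_{ij}\bar w_j .$$
Observability of $(R_1,S)$ forces $\sum_j\ell_{ij}\bar w_j=0$. Thus $\zeta_i$ and $\hat\zeta_i$ decay exponentially, which proves (a).

By Assumption 1, the map $x\mapsto C_ie^{A_it}x$ is injective on $\mathcal X_i$. So $A_i|_{\mathcal X_i}$ is similar to a restriction of $S$, and $e_i=O(\|e^{St}\|)$.

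The realization of $\Delta_iP_i$ has its eigenvalues in the closed left half plane and has a decaying input. Its state therefore grows at most polynomially. If $\Delta_i$ is stable, its imaginary Jordan blocks are no larger than those of $S$, and its state is $O(\|e^{St}\|)$. The other protocol states belong to stable filters driven by these signals or by the coupling signals, and $x_i=\hat x_i+e_i$. This proves (b) and the growth bound. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give the necessity of (C1) and (C2), and all the lower bounds.

For $q=\max(0,d-\rho+1)$ no model is tight. For $q=\max(0,d-\rho)$ a tight model has $r_i=d-q\le\rho$, and hence $r_i=\rho$. Lemmas 4 and 6 therefore give parts 1 and 2.

For part 3, put the filter $1/(s+1)$ in front of every input. This preserves Assumption 1, the spaces $\mathcal Y$ and $\mathcal V_i$, and the imaginary invariant zeros, and it makes $\rho=0$. Part 2 gives a solution with $q=d$. Counting the filter as part of the protocol gives $D_{c,i}=0$. ∎

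**Remark 2.** The definition in [12] places no requirement on internal modes. If (b) is dropped, the existence criterion and parts 1–3 hold with $\rho$ replaced by $\min_i\operatorname{rank}C_iB_i$. Indeed, Lemma 1 and (3) do not use (b). In Lemma 3 one lets $\delta_l$ collect all finite zeros in $\Omega$, and the proofs of (a) and (c) are unchanged.

## 6 The remaining case has no algebraic test

Theorem 1 leaves two possible values only when several models of normal rank $\rho$ have different column spaces. We now show that both values occur.

Put $\theta=(s-1)/(s+1)$, which maps $\Omega$ onto the closed unit disc. For $\beta\in\mathbb R$, consider minimal realizations of the three non-introspective models
$$G_\epsilon(s)=\frac1s\,g_\epsilon,\qquad g_\epsilon=\begin{pmatrix}1+\epsilon\beta\,\theta(1+\theta)\\ \epsilon\,\theta^2(1+\theta)\end{pmatrix},\qquad\epsilon\in\{-1,0,1\}, \tag{10}$$
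with $\mathcal Y_0=\{0\}$.

Each $g_\epsilon$ is nonzero throughout $\Omega$ and equals $\operatorname{col}(1,0)$ at $s=0$ and at $s=1$. Hence $S=0$, $R=\operatorname{col}(1,0)$ and $d=\rho=1$, and (C1) and (C2) hold. So $q^*\in\{0,1\}$.

**Theorem 2.** *For the models (10), $q^*=0$ if and only if*
$$|\beta|<\beta^*=\frac{\Gamma(1/4)^4}{4\pi^2}=4.376\ldots$$

**Remark 3.** The numbers $\pi$ and $\Gamma(1/4)$ are algebraically independent [2], so $\beta^*$ is transcendental. The models have realizations whose entries are polynomials in $\beta$ with rational coefficients. A subset of the line defined by finitely many polynomial equations and inequalities with rational coefficients has algebraic boundary points. No Boolean combination of such conditions on the model entries can therefore decide between the two values in Theorem 1.

*Proof.* Let $\Phi$ be the universal covering map from the unit disc onto $\mathbb C\setminus\{\pm1\}$ with $\Phi(0)=0$ and $\Phi'(0)>0$. By uniqueness it has real Taylor coefficients. We use the classical value $\Phi'(0)=\beta^*$. This is the extremal case of Landau's theorem [7]: a holomorphic function on the disc that omits $0$ and $1$, and equals $-1$ at the origin, has derivative of modulus at most $2\beta^*$ there, with equality for the covering map $(\Phi-1)/(\Phi+1)$.

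For any function $k$ we have
$$\begin{pmatrix}1&k\end{pmatrix}g_\epsilon=1+\epsilon\varphi,\qquad\varphi=\theta(1+\theta)(\beta+\theta k). \tag{11}$$

Suppose that $|\beta|<\beta^*$. Choose $\delta>0$ with $|\beta|(1+\delta)<\beta^*$, and put
$$\varphi_0(\theta)=\Phi\Big(\frac{\beta(1+\delta)}{\beta^*}\,\frac{\theta(1+\theta)}{1+\delta+\theta}\Big).$$
On the closed disc $|1+\theta|\le|1+\delta+\theta|$. So $\varphi_0$ is holomorphic near the closed disc and omits $\pm1$. It vanishes at $0$ and $-1$, and $\varphi_0'(0)=\beta$. It therefore has the form (11), with a function $k_0$ holomorphic near the closed disc.

Let $k$ be a Taylor polynomial of $k_0$ of sufficiently high degree. The corresponding $\varphi$ still omits $\pm1$ on the closed disc. Each $T_\epsilon$ equals $g_\epsilon$ times a unit, since both vectors span the same space and neither vanishes in $\Omega$. Hence $W=(1\ \ k)$ is admissible, and Lemma 6 gives $q^*=0$.

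Conversely, suppose that non-collaborative protocols solve the problem. The transfer matrix from $-\zeta$ to $y$ of a controlled agent has the form $g_\epsilon k_\epsilon$, where $k_\epsilon$ is a rational row. By (b), $k_\epsilon$ is holomorphic for $\operatorname{Re}s>0$.

Put $h_\epsilon=k_\epsilon g_\epsilon$, so that $\chi=\det(sI-\tilde A_\epsilon)(1+\lambda h_\epsilon)$. By Section 4, $1+\kappa h_\epsilon$ has no zero with $\operatorname{Re}s>0$ when $\kappa>0$. By the proof of Lemma 2, neither has $h_\epsilon$. Thus $w_\epsilon=k_\epsilon/h_\epsilon$ is holomorphic there, and $w_\epsilon g_\epsilon=1$.

Fix $\epsilon=\pm1$ and put $\tau=(w_0g_\epsilon)(w_\epsilon g_0)$. Consider a directed ring of $2n$ agents with weights $\kappa$, in which models $0$ and $\epsilon$ alternate. Its characteristic polynomial, divided by those of the isolated agents, is
$$\det\big(I+[\ell_{ij}k_ig_j]\big)=\big((1+\kappa h_0)(1+\kappa h_\epsilon)\big)^n-\big(\kappa^2h_0h_\epsilon\tau\big)^n .$$
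By (b) for all $n$, the holomorphic function
$$\tau_\kappa=\frac{\kappa^2h_0h_\epsilon}{(1+\kappa h_0)(1+\kappa h_\epsilon)}\,\tau$$
omits every root of unity in the open right half plane.

The function $\tau_\kappa$ tends to zero at infinity, because $k_0$ and $k_\epsilon$ are strictly proper. If it is not identically zero, its image is open and connected. The image then misses the unit circle, so $|\tau_\kappa|<1$. Letting $\kappa\to\infty$ gives $|\tau|\le1$.

At $s=1$ we have $g_\epsilon=g_0$, so $\tau(1)=1$. The maximum principle gives $\tau\equiv1$. In particular, $w_0g_{1}$ and $w_0g_{-1}$ have no zero with $\operatorname{Re}s>0$.

Since $w_0g_0=1$, we can write $w_0=(1\ \ k)$, where $k$ is rational and holomorphic for $|\theta|<1$. By (11), the rational function $\varphi$ omits $\pm1$ in the disc, with $\varphi(0)=0$ and $\varphi'(0)=\beta$.

Lifting $\varphi$ through $\Phi$ and applying Schwarz's lemma gives $|\beta|\le\beta^*$. Equality would make $\varphi$ equal to $\Phi$ composed with a rotation. That map is infinite-to-one, so it is not rational. Hence $|\beta|<\beta^*$. ∎

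## 7 Examples

### 7.1 Introspective agents

The three continuous-time models in [12] are right-invertible and detectable from their local measurements. The target model has characteristic polynomial $s^3+s$. Taking its outputs as $\mathcal Y_0$ gives $d=1$. The second model has $CB=0$, so $\rho=0$ and $q^*=1$. The design of [9] exchanges three scalars for this target model.

### 7.2 Double integrators

Consider non-introspective agents $\dot x_{i,1}=x_{i,2}$, $\dot x_{i,2}=u_i$, with $\mathcal Y_0=\{0\}$. Here $d=2$. If $y_i=x_{i,1}$, then $\rho=0$ and $q^*=2$. If $y_i=x_i$, then $\rho=1$ and $q^*=1$.

In the second case an optimal protocol is
$$\dot\eta_i=-\eta_i-\zeta_{i,1}-\hat\zeta_i,\qquad u_i=-\eta_i-\zeta_{i,1}-\zeta_{i,2}.$$
To verify this, let $a$ and $b$ be the vectors with entries $x_{i,1}+\eta_i$ and $x_{i,2}-\eta_i$. Then $\dot b=-Lb$, $\dot a=b-La$ and $\dot\eta=-\eta-La$. Hence $Lb$, $La$ and $\eta$ tend to zero on every graph.

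### 7.3 Heterogeneous agents that need no extra communication

Take $\mathcal Y_0=\{0\}$ and non-introspective minimal realizations of
$$G_1=\begin{pmatrix}\frac1s&\frac1{s^2}&0\\0&\frac1s&0\\0&0&\frac{s-1}{(s+1)^3}\end{pmatrix},\qquad G_2=\operatorname{diag}\Big(\frac{s-2}{(s^2+1)(s+1)},\ \frac1{s+1},\ \frac1{s+2}\Big).$$
Both models are non-minimum-phase, both have a channel of relative degree two, and the first is not neutrally stable. They are right-invertible, (C1) holds, and $d=\rho=2$. By Corollary 1, non-collaborative protocols weakly synchronize every network built from them.

## 8 Conclusion

For continuous-time linear agents and time-invariant linear protocols, one for each model, we have characterized when scale-free weak synchronization is possible. The number of extra channels is exactly $\max(0,d-\rho)$ for right-invertible agents and for identical agents. For other agents one more channel may be needed, and whether it is needed can depend on a transcendental condition.

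Our lower bounds use directed graphs with unrestricted weights. They make no claim about nonlinear or time-varying protocols, and discrete-time agents are not treated.

## References

[1] V. Blondel and M. Gevers. Simultaneous stabilizability of three linear systems is rationally undecidable. *Math. Control Signals Systems*, 6(2):135–145, 1993.

[2] G. V. Chudnovsky. *Contributions to the Theory of Transcendental Numbers*. American Mathematical Society, 1984.

[3] C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001. (Background for Section 2.)

[4] H. F. Grip, A. Saberi and A. A. Stoorvogel. On the existence of virtual exosystems for synchronized linear networks. *Automatica*, 49(10):3145–3148, 2013.

[5] H. F. Grip, A. Saberi and A. A. Stoorvogel. Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: homogeneous, heterogeneous, and nonlinear. *Automatica*, 54:246–255, 2015.

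[6] H. F. Grip, T. Yang, A. Saberi and A. A. Stoorvogel. Output synchronization for heterogeneous networks of non-introspective agents. *Automatica*, 48(10):2444–2453, 2012.

[7] J. A. Hempel. The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky. *J. London Math. Soc.*, 20:435–445, 1979.

[8] Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free non-collaborative linear protocol design for a class of homogeneous multi-agent systems. *IEEE Trans. Automat. Control*, 2024.

[9] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free protocol design for output and regulated output synchronization of heterogeneous multi-agent systems. arXiv:2012.14032, 2020.

[10] A. Saberi and P. Sannuti. Squaring down by static and dynamic compensators. *IEEE Trans. Automat. Control*, 33(4):358–365, 1988.

[11] L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. *Automatica*, 45(11):2557–2562, 2009.

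[12] A. A. Stoorvogel, A. Saberi and Z. Liu. Weak synchronization in heterogeneous multi-agent systems. arXiv:2411.13806, 2024.

[13] E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica*, 153:111046, 2023.

[14] S. E. Tuna. Synchronizing linear systems via partial-state coupling. *Automatica*, 44(8):2179–2184, 2008.

[15] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[16] P. Wieland, R. Sepulchre and F. Allgöwer. An internal model principle is necessary and sufficient for linear output synchronization. *Automatica*, 47(5):1068–1074, 2011.
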